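# The Limit of Subexponential Optimization for Local-Global Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function on the hypercube $\{0,1\}^d$ is *local-global* (LG) if all its local maxima are global, and *recursively local-global* (RLG) if this holds on every subcube. Maximizing LG-functions takes exponential time, whereas RLG-functions admit randomized subexponential algorithms. We determine where, between these two classes, subexponential optimization ends.

Say that a function has *modality* at most $L$ if on every subcube its local maxima take at most $L$ different values. RLG-functions are those of modality one. We give a randomized algorithm that finds a local maximum of any function of modality at most $L$ with $2^{O(\sqrt{d\log(Ld)})}$ expected comparisons. A similar bound holds on products of arbitrary finite sets.

We also show that, for an absolute constant $C$ and $d^C\le L\le 2^d$, every randomized algorithm needs
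$$2^{\Omega\left(\min\left\{\sqrt{d\log L},\ (d/\log d)^{1/3}\log L\right\}\right)}$$
evaluations to maximize LG-functions of modality at most $L$. The query complexity of this class is therefore $2^{\Theta(\sqrt{d\log L})}$ whenever $d^{1/3}\log^{2/3}d\le\log L\le d$. It is subexponential if and only if $L$ is. For smaller $L$, and in particular for $L=1$, we do not determine the exact order.

## Contents

1. Introduction
2. Preliminaries
3. Classes of Functions
4. A Subexponential Recursive Algorithm
5. A Random Evaluation Function
6. The Function is LG and has Small Modality
7. Application: Query Complexity
8. Conclusions

## 1 Introduction

Iterative improvement is a basic method for solving linear programs, decision processes and infinite games. One assigns values to the vertices of a discrete structure and moves to better neighbors until none is left. The number of steps depends on the geometry of the value function, and one would like to know which geometric properties make the search fast.

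Björklund, Sandberg and Vorobyov [4] organized this question around a hierarchy of function classes. Three of them concern us here.

1. **Completely unimodal (CU) functions** [15] have a unique local maximum on every subcube. They are maximized in expected time $2^{O(\sqrt d)}$ by adaptations [7, 11] of the linear programming algorithms of Kalai [10] and of Matoušek, Sharir and Welzl [12]. Hansen and Zwick [8] recently improved the constant in the exponent.

2. **Recursively local-global (RLG) functions** [4] may have several local maxima on a subcube, all of equal value. They include the strategy evaluation functions of parity and simple stochastic games, and the same algorithms apply.

3. **Local-global (LG) functions** [1, 14] satisfy this condition only on the whole cube. Aldous [1] proved that their randomized query complexity is $2^{d/2+o(d)}$.

The authors of [4] single out RLG as the widest class they know to allow subexponential optimization. The analysis of their algorithms needs the full RLG property. Once the search has passed a local maximum of a facet, it can never reenter that facet or any of its faces. If a facet has even two local maxima of different values, this fails. It is thus unclear whether subexponential time depends on exact recursiveness, or survives far beyond it.

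We show that it survives almost all the way to LG. The *modality* of a function is the largest number of different values taken by the local maxima of one subcube. Let $Q(d,L)$ be the randomized query complexity of maximizing LG-functions of modality at most $L$ on $\{0,1\}^d$.

**Theorem 1.1** *For $1\le L\le 2^d$ we have $Q(d,L)\le 2^{O(\sqrt{d\log(Ld)})}$. There is a constant $C$ such that, for $d^C\le L\le 2^d$,*
$$Q(d,L)\ \ge\ 2^{\Omega\left(\min\left\{\sqrt{d\log L},\ (d/\log d)^{1/3}\log L\right\}\right)}.$$

The two exponents have the same order once $\log L\ge d^{1/3}\log^{2/3}d$. For example, modality $2^{\sqrt d}$ gives complexity $2^{\Theta(d^{3/4})}$, so no bound of the form $\mathrm{poly}(L)\cdot 2^{O(\sqrt d)}$ can hold. For polynomial $L\ge d^C$, the complexity lies between $2^{\Omega(d^{1/3}\log^{2/3}d)}$ and $2^{O(\sqrt{d\log d})}$.

Lower bounds against all algorithms have mostly been studied for acyclic unique sink orientations, which are the edge orientations induced by CU-functions. Schurr and Szabó [13] proved an almost quadratic deterministic bound, and Batziou, Fearnley, Hollender and Savani [3] extended it to randomized algorithms. Baligács, Disser and Mosis [2] obtained $d^{\Omega(\log d)}$. Our bound is much larger and holds when function values are revealed, but it concerns a wider class. We prove no new lower bound for CU- or RLG-functions.

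Both proofs build on earlier ideas. Our algorithm collects active facets and recurses on a random one, as in Kalai [10] and Gärtner [6]. Like Hansen and Zwick [8], we make the discovery of active facets the goal of each recursive call. The new ingredient is to choose a long chain of facets and to charge each failure to the local maxima of faces of high codimension.

The lower bound forces the algorithm through a long hidden sequence, as in [1]. Nested hidden faces go back to [13], and random blocks of coordinates that must nearly agree with a hidden vertex are used in [2]. Our additional task is to control the local maxima of every subcube while the sequence is subexponentially long.

**Outline.** Sections 2 and 3 fix the notation and define the classes. Section 4 presents the algorithm, for arbitrary hyperstructures. Section 5 constructs a random function, Section 6 bounds its modality, and Section 7 shows that it is hard to maximize.

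## 2 Preliminaries

### 2.1 Hyperstructures

**Definition 2.1 (Hyperstructure [4])** A *hyperstructure* of dimension $d$ is a product $\mathcal P=\prod_{j=1}^d\mathcal P_j$ of finite sets, each with at least two elements. Its elements are *vertices*, and two vertices are *neighbors* if they differ in one coordinate. A *substructure* is a product of nonempty subsets of the factors. □

Put $m=\sum_j|\mathcal P_j|$. A *facet* is a set $\{x:x_j=e\}$, which we identify with the pair $(j,e)$. A *face* is obtained by fixing some coordinates and leaving the others free. On the hypercube, faces and substructures coincide and are called *subcubes*.

**Proviso.** Functions take values in a partially ordered set, and neighbors have comparable values.

A vertex of a substructure $\Phi$ is a *local maximum* of $f|_\Phi$ if it has no strictly better neighbor in $\Phi$. It is a *global maximum* if its value is at least that of every vertex of $\Phi$.

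A *query* to $x$ returns $f(x)$. The *randomized query complexity* of a class is the least $T$ for which some randomized algorithm with at most $T$ queries finds a global maximum with probability at least $2/3$, on every function of the class. We write $\log$ for the binary logarithm.

### 2.2 Binomial Estimates

If $Z$ is the number of heads in $r\ge1$ fair coin tosses, Hoeffding's inequalities [9] give
$$\mathbb E\,e^{\lambda(Z-r/2)}\le e^{\lambda^2r/8}\quad(\lambda\in\mathbb R),\qquad \Pr[Z\ge r/2+t]\le e^{-2t^2/r}\quad(t\ge0).\tag{1}$$

Let $D(\theta\|\alpha)=\theta\ln\frac\theta\alpha+(1-\theta)\ln\frac{1-\theta}{1-\alpha}$. If $\theta b$ is an integer, then (see [5, Chapter 11])
$$\Pr[\mathrm{Bin}(b,\alpha)=\theta b]\ge\frac{e^{-bD(\theta\|\alpha)}}{b+1},\qquad D(\theta\|\alpha)\le\frac{(\alpha-\theta)^2}{\alpha(1-\alpha)}.\tag{2}$$

## 3 Classes of Functions

**Definition 3.1 (Modality)** A function $f$ on $\mathcal P$ has *modality at most $L$* if, for every substructure $\Phi$, the local maxima of $f|_\Phi$ take at most $L$ different values. It belongs to $\mathrm{LG}_L$ if, in addition, every local maximum of $f$ on $\mathcal P$ is global. □

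Modality counts values, so arbitrarily many local maxima may be tied. From every vertex of $\Phi$ an improving path leads to a local maximum of $f|_\Phi$. Hence modality one is the same as RLG, and on the hypercube
$$\mathrm{CU}\subset\mathrm{RLG}=\mathrm{LG}_1\subseteq\mathrm{LG}_2\subseteq\dots\subseteq\mathrm{LG}_{2^d}=\mathrm{LG}.$$

**Remark.** Without the LG property one can only ask for a local maximum. Raising one unknown vertex of a linear function above all others gives modality at most two, and finding that vertex takes $\Omega(2^d)$ queries. □

## 4 A Subexponential Recursive Algorithm

In this section $1\le L\le|\mathcal P|$ and $\ell=\ln(2Lm)$.

**Theorem 4.1** *Suppose that on every face of $\mathcal P$ the local maxima of $f$ take at most $L$ values. Then, given $L$, a local maximum of $f$ can be found with an expected number of*
$$\exp\Big(O\big(\sqrt{\ell\cdot\min\{m,\ d\ln m\}}\big)\Big)$$
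*comparisons between neighbors.*

### 4.1 The Algorithm

**Definition 4.2 (Active Facets)** For a set $Y$ of vertices, let $A(Y)$ be the set of facets that contain some, but not all, vertices of $Y$. □

The set $A(Y)$ is monotone in $Y$. Each coordinate that is not constant on $Y$ contributes at least two facets to it.

Algorithm 1 receives a face $\Phi$, a vertex $x\in\Phi$ and a goal $k$. It returns either a local maximum of $f|_\Phi$ or a set $Y\subseteq\Phi$ with $|A(Y)|\ge k$. It uses a threshold $k_0$ and, for $k>k_0$, integers $s$ and $k'$ with $1\le s<k/2$ and $1\le k'<k$. These are chosen in Section 4.3.

**Algorithm 1:** Collecting active facets.

```
GROW(face Φ, vertex x, goal k)
(1)  Y ← {x}
(2)  if x is a local maximum of f on Φ, return stuck(x)
(3)  x ← a better neighbor of x in Φ;  Y ← Y ∪ {x}
(4)  if |A(Y)| ≥ k, return Y
(5)  if k ≤ k0, go to (2)
(6)  Ψ ← Φ;  y ← x
(7)  for a ← 0 to s
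(8)      if a < s then R ← GROW(Ψ, y, k') else R ← GROW(Ψ, y, k − 2s)
(9)      if R = stuck(w), set x ← w and go to (2)
(10)     Y ← Y ∪ R
(11)     if a < s
(12)         choose F ∈ A(R) uniformly at random
(13)         Ψ ← Ψ ∩ F;  y ← a vertex of R ∩ F
(14) return Y
```

By induction, every vertex that a call returns is reachable from its starting vertex by an improving path in its face. So the value of $x$ strictly increases between visits to line (2), and the algorithm terminates.

The answer on line (14) is correct. The $s$ coordinates fixed on line (13) are distinct and not constant on $Y$, so they contribute at least $2s$ active facets. The last recursive call contributes $k-2s$ more, in other coordinates.

There are only $m$ facets. Therefore GROW$(\mathcal P,x,m+1)$ returns a local maximum of $f$.

### 4.2 How Many Trials Can Fail

Call one execution of lines (6)–(14) a *trial*. It *fails* if it is abandoned on line (9).

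**Lemma 4.3** *In one call of* GROW*, the expected number of trials is at most*
$$\tfrac43\big(k+4L(s+1)(k/k')^s\big).$$

**Proof.** For the analysis, extend the order on values to a linear one.

Suppose a trial chooses facets $F_1,\dots,F_a$, where $0\le a\le s$, and then fails at $w$. Give this outcome the *label* $(F_1,\dots,F_a;f(w))$, and give the label the *weight* $(k')^{-a}$. The vertex $w$ is a local maximum on $\Phi\cap F_1\cap\dots\cap F_a$. Each facet is drawn from a set of size at least $k'$. Hence, conditional on the history before the trial, the probability of a label is at most its weight.

Let $A$ be the set $A(Y)$ at the start of the trial. By line (4), $|A|<k$. Call an outcome and its label *old* if the trial fails and all its chosen facets belong to $A$. Every other outcome ends the call or enlarges $A(Y)$. So at most $k$ trials have an outcome that is not old.

If the conditional probability of an old outcome is at least $1/4$, let $\lambda$ be the least value such that
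$$\Pr[\text{the outcome is old and } f(w)\le\lambda]\ge1/4.$$
Call the trial *heavy* if $\lambda$ is defined and the actual outcome is old with $f(w)\ge\lambda$. Whether or not $\lambda$ is defined, with probability at least $3/4$ the trial is heavy or its outcome is not old.

Charge to a heavy trial all old labels that had positive probability in it and have value at most $\lambda$. Their total weight is at least $1/4$. Their values lie between the value of the trial's starting vertex and $f(w)$. All later trials start strictly above $f(w)$, so no label is charged twice.

Every charged label uses only facets that are active at the start of the last trial, and there are fewer than $k$ of these. A sequence of facets determines a face, so it occurs in at most $L$ labels. The total charged weight is thus at most
$$\sum_{a=0}^sLk^a(k')^{-a}\le L(s+1)(k/k')^s .$$
In every run there are consequently at most $4L(s+1)(k/k')^s$ heavy trials. Three quarters of the expected number of trials is at most this number plus $k$. □

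### 4.3 Analysis

**Proof of Theorem 4.1.** A call with $k\le k_0$ is a plain ascent. The vertices of $Y$ lie in a substructure with at most $2^{|A(Y)|}$ vertices, so the call makes $O(m2^{k_0})$ comparisons.

We give two choices of parameters, both with $(k/k')^s\le e^{4\ell}$. Since $s<k\le m+1$, Lemma 4.3 then shows that a call with $k>k_0$ makes $e^{O(\ell)}$ comparisons and recursive calls in expectation, whatever its arguments. If the recursion has depth at most $h$, the total expected cost is
$$\exp\big(O((h+1)\ell+k_0)\big).\tag{3}$$

*First choice.* Take $k_0=16\ell$, $s=\lfloor\sqrt{k\ell}\rfloor$ and $k'=k-2s$. For $k>k_0$ we have $s<k/4$, so
$$(k/k')^s\le e^{4s^2/k}\le e^{4\ell},\qquad \sqrt{k'}\le\sqrt k-s/\sqrt k\le\sqrt k-\sqrt\ell/2 .$$
Hence $h\le2\sqrt{(m+1)/\ell}$. As $L\le2^m$, we have $\ell=O(m)$, and (3) is $\exp(O(\sqrt{m\ell}))$.

*Second choice.* Take $s=\lceil\sqrt{d\ell/\ln m}\rceil$, $k_0=4s$ and $k'=\lceil ke^{-\ell/s}\rceil$. Then $(k/k')^s\le e^\ell$. If $k'>k_0$, then $k'(1-\frac1{4s})\le ke^{-\ell/s}$, and $\ell\ge1$ gives $k'\le ke^{-\ell/(2s)}$.

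A branch of the recursion therefore contains at most $1+2s\ln(m+1)/\ell$ calls made with $a<s$. It contains at most $d/s$ calls made with $a=s$, since each of these fixes $s$ further coordinates. The exponent in (3) is $O(d\ell/s+s\ln m+\ell)$. Since $\ln m\le\ell=O(d\ln m)$, this is $O(\sqrt{d\ell\ln m})$. □

## 5 A Random Evaluation Function

The hard function behaves like a counter with $n$ digits, each taking $q$ values. To advance a digit, one must move close to a sequence of hidden vertices. The progress is then recorded on a few coordinates, and all the others are reused by the lower digits.

A subcube may be unable to follow the counter, and each place where it stops produces a local maximum. We arrange that higher digits tolerate fewer fixed coordinates than lower ones. A subcube that stops at some digit will then contain very few settings of the much higher digits, and so has few places to stop.

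### 5.1 Parameters

**Convention 5.1** Let $c>0$ be a small constant and $C$ a constant that is large in terms of $c$. Let $d$ be large and $d^C\le L\le2^d$. Put
$$B=\Big\lfloor\frac{\ln L}{C\ln d}\Big\rfloor,\qquad q=d^B,\qquad n=\Big\lfloor c\cdot\min\Big\{\Big(\frac d{\ln d}\Big)^{1/3},\Big(\frac d{\ln q}\Big)^{1/2}\Big\}\Big\rfloor,$$
$$\gamma=\frac1{8n},\qquad u=\lceil8n\ln d\rceil,\qquad b=10u+\Big\lceil\frac{u^2}{\ln q}\Big\rceil.\qquad\square$$

We have $nBb=O(n^2\ln q+n^3\ln d)=O(c^2d)$ and $\gamma^2d\ge\ln q/(64c^2)$. So for small $c$,
$$Bb\le\gamma d/100,\qquad\gamma^2d\ge800\ln q.\tag{4}$$
Since $\ln q\le d/C$, a large $C$ gives $n\ge4$ and $q^{24}\le L$. Also $q\ge d$ and $\ln q\ge\ln L/(2C)$.

For each *level* $j\in\{1,\dots,n\}$ put
$$\alpha_j=\tfrac14-j\gamma,\quad\tau_j=\lfloor\alpha_jb\rfloor-u,\quad D_j=D(\tau_j/b\,\|\,\alpha_j),\quad M_j=\lceil(d+1)(b+1)e^{bD_j}\rceil.$$
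Then $1/8\le\alpha_j<1/4$ and $\tau_j>0$. By (2), $bD_j\le\frac{64}7(u+1)^2/b\le10\ln q$, so
$$M_j\le d^2e^{bD_j}\le q^{12}.\tag{5}$$

### 5.2 Tests

**Definition 5.2 (Test)** Let $I$ be a set of at least $d/2$ coordinates. A *test* of level $j$ on $I$ consists of a *target* $z\in\{0,1\}^I$ and $M_j$ *samples*, each a sequence of $b$ elements of $I$. The samples must be *covering*: for every $W\subseteq I$ with $|W|\le\alpha_j|I|$, some sample has at most $\tau_j$ entries in $W$.

A vertex $x$ *passes* a sample if at most $\tau_j$ of its entries are coordinates where $x$ differs from $z$. Entries are counted with multiplicity. □

By (2), a uniformly random sample serves a given $W$ with probability at least $e^{-bD_j}/(b+1)$. So $M_j$ independent samples are covering with probability at least $1-2^de^{-(d+1)}\ge1/2$. In a *random test*, the samples are drawn in this way, conditioned on being covering. The target is uniform and independent of them.

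Let $\Phi$ be a subcube that fixes $r$ coordinates of $I$. We associate three things with $\Phi$ and the test.

- The *margin* is $\mu=(\alpha_j-\rho)/\gamma$, where $\rho=r/(2|I|)$.
- The set $W_\Phi$ consists of the coordinates in $I$ that $\Phi$ fixes to a value different from $z$.
- The test is *blocked* if $|W_\Phi|+2Bb>\alpha_j|I|$.

**Lemma 5.3** *Consider a random test and a subcube $\Phi$ with margin $\mu$.*

1. *The expected number of samples passed by some vertex of $\Phi$ is at most $d^{3+5\mu}$ if $\mu\le0$, and at most $d^{3+10\mu}$ if $\mu\ge0$.*
2. *If $\mu\ge\mu'-1/100$ for some $\mu'\ge2$, the test is blocked with probability at most $q^{-200\mu'^2}$.*

**Proof.** We omit the index $j$, and write $\theta=\tau/b$ and $\beta=|W_\Phi|/|I|$.

1. A sample that is passed by a vertex of $\Phi$ has at most $\tau$ entries in $W_\Phi$. Put $y=\frac{\theta(1-\alpha)}{\alpha(1-\theta)}\in(0,1)$. Given $z$, Markov's inequality shows that an unconditioned sample has this property with probability at most $y^{-\tau}(1-\beta+\beta y)^b$.

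At $\beta=\alpha$ this expression equals $e^{-bD}$. Moreover,
$$\frac{1-\beta+\beta y}{1-\alpha+\alpha y}=1+\frac{(\alpha-\beta)(\alpha-\theta)}{\alpha(1-\alpha)}.$$
So the probability is at most $e^{-bD}e^{\kappa(\alpha-\beta)}$, where $\kappa=\frac{\alpha b-\tau}{\alpha(1-\alpha)}$.

From $u\le\alpha b-\tau<u+1$ and $\frac7{64}\le\alpha(1-\alpha)\le\frac3{16}$ we get $5\ln d\le\kappa\gamma\le10\ln d$. By (1) and (4),
$$\mathbb E\,e^{\kappa(\rho-\beta)}\le e^{\kappa^2/(4d)}\le d^{1/32}.$$
Conditioning on being covering at most doubles an expectation. By (5), the expected number of passed samples is at most $2d^2\cdot d^{1/32}e^{\kappa\gamma\mu}\le d^3e^{\kappa\gamma\mu}$.

2. If the test is blocked, then $\beta>\alpha-4Bb/d\ge\alpha-\gamma/25$, so $\beta-\rho\ge\gamma\mu'/2$. By (1) and (4), this has probability at most $e^{-d\gamma^2\mu'^2/4}\le q^{-200\mu'^2}$. □

### 5.3 The Tree of Tests

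We build a rooted tree in which nodes and tests alternate. Every node $v$ has a set $I(v)$ of unused coordinates, and at the root all coordinates are unused. A test *at* $v$ is a random test on $I(v)$. It has one child node for each sample, and the child's set is $I(v)$ without the entries of that sample.

Some nodes are *hubs*, and every hub has a level. The root is a hub of level $n$. The tree below a hub $H$ of level $j$ is formed as follows.

1. There are $q$ tests at $H$, one for each *stage* $t\in\{1,\dots,q\}$.
2. Every node that lies $1,\dots,B-1$ tests below $H$ has a single test, of the same stage as the test above it.
3. The tests in items 1 and 2 have level $j$ and are *owned* by $H$.
4. A node that lies $B$ tests below $H$, along stage $t$, is a *stage-$t$ exit* of $H$. It is a hub of level $j-1$ if $j>1$ and $t<q$. Otherwise it is a leaf.

A path contains at most $nB$ tests, so $|I(v)|\ge d-nBb\ge d/2$ by (4). The shape of the tree is not random. Each test has its own independent random seed, which determines the test once $I(v)$ is known. A vertex $x$ *holds* a node if it passes every sample on the path from the root to that node.

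**Definition 5.4 (Epochs and Time)** The *epoch* of a test or exit is the sequence of stages chosen at the hubs above it. Epochs are ordered lexicographically, with a sequence preceding its extensions, and are numbered $1,\dots,N$ in this order.

The *time* of a test is the pair $(k,i)$, where $k$ is the number of its epoch and $i\in\{0,\dots,B-1\}$ is the number of tests between it and its owner. □

The number of epochs at and below a hub of level $j$ satisfies $N_1=q$ and $N_j=q+(q-1)N_{j-1}$. Thus
$$(q-1)^n\le N\le q^n.\tag{6}$$

**Definition 5.5 (Receipts)** Let $H$ be a hub and $t\ge2$. If $H$ has level 1, a *receipt for $(H,t)$* is a stage-$(t-1)$ exit of $H$. Otherwise it is a stage-$q$ exit of a stage-$(t-1)$ exit of $H$. □

A receipt lies at most $2B$ tests below $H$. Its epoch immediately precedes that of stage $t$ of $H$.

### 5.4 Vertex Values

Consider a test at a node $v$, with owner $H$ and stage $t$. It is *enabled* at $x$ if $x$ holds $v$ and, in case $t\ge2$, also holds some receipt for $(H,t)$. The stage-1 test at the root is always enabled. A vertex is *final* if it holds a stage-$q$ exit of the root. These exits have epoch $N$.

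**Definition 5.6 (The Function)** If $x$ is final, put $f(x)=(N+1,0,0)$. Otherwise $f(x)$ is the lexicographic maximum, over all tests enabled at $x$, of the triples $(k,i,g)$. Here $(k,i)$ is the time of the test, and $g$ is the number of coordinates where $x$ agrees with its target. □

**Lemma 5.7**

1. *If a test of epoch $k\ge2$ is enabled at $x$, then $x$ holds an exit of epoch $k-1$.*
2. *If a test is enabled at $x$ and $x$ passes one of its samples, then $x$ is final or a test with a later time is enabled at $x$.*

**Proof.** Let the test have owner $H$ and stage $t$.

1. If $t\ge2$, take the receipt. If $t=1$, take $H$ itself, which is not the root because $k\ge2$.

2. The vertex $x$ holds a child $w$ of the test. If $w$ is not an exit, the test at $w$ is enabled, with the same receipt if one is needed. If $w$ is a hub, the stage-1 test at $w$ is enabled.

Now let $w$ be a leaf. If $t<q$, then $H$ has level 1 and $w$ is a receipt for $(H,t+1)$. If $t=q$ and $H$ is the root, then $x$ is final. Otherwise $t=q$ and $H$ is a stage-$t'$ exit of a hub $H'$ with $t'<q$, so $w$ is a receipt for $(H',t'+1)$. In both receipt cases, the first test of the next stage is enabled. □

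## 6 The Function is LG and has Small Modality

### 6.1 Local Maxima Come from Blocked Tests

Fix a subcube $\Phi$. A node is *met* if some vertex of $\Phi$ holds it.

**Lemma 6.1** *Let $x$ be a local maximum of $f|_\Phi$ that is not final. Then the first two components of $f(x)$ are the time of a blocked test at a met node.*

**Proof.** Take a test that attains the maximum in Definition 5.6. Let $v$ be its node, $j$ its level and $z$ its target. The node $v$ is met. If the test needs a receipt, fix one that $x$ holds.

No coordinate of $I(v)$ occurs in a sample above $v$. At most $2Bb$ of them occur in samples above the receipt. Suppose $x$ differs from $z$ in any other coordinate of $I(v)$ that is free in $\Phi$. Flipping it keeps the test enabled and increases $f$, which is impossible.

So $x$ differs from $z$ in at most $|W_\Phi|+2Bb$ coordinates. If the test were not blocked, this would be at most $\alpha_j|I(v)|$, and $x$ would pass a sample by the covering property. Lemma 5.7(2) would then contradict the choice of the test. □

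**Corollary 6.2** *Every local maximum of $f$ on the whole cube is final. In particular, $f$ is always LG.*

**Proof.** For the whole cube $W_\Phi=\emptyset$, and $2Bb\le d/16\le\alpha_j|I|$. No test is blocked. □

### 6.2 Marks

The *margin* of a hub is the margin of $\Phi$ for the tests at that hub. Removing $k$ coordinates from $I$ changes $\rho$ by at most $k/d$. Together with (4), this gives the following.

**Property 6.3** If a hub has margin $\mu$, the tests it owns have margins within $1/100$ of $\mu$. Those of its exits that are hubs have margins within $1/100$ of $\mu+1$. □

Call a hub *low* if its margin is at most $-2$, and *high* if its margin is at least $2$.

**Definition 6.4 (Marks)** A hub is *marked* if it is met and is either the root or an exit of a low hub. A test is *marked* if it is blocked, lies at a met node, and has a high owner. Let $X_\Phi$ be the total number of marks. □

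**Lemma 6.5** *The local maxima of $f|_\Phi$ take at most $5q^7X_\Phi$ values.*

**Proof.** Consider a blocked test at a met node, with owner $H$. If $H$ is high, the test is marked. If $H$ is low, then so are all hubs above it, and $H$ is marked.

Otherwise let $H^*$ be the topmost hub on the path to $H$ that is not low. It is marked. The margins of $H^*$ and $H$ both lie in $(-2,2)$, so by Property 6.3, $H$ is at most four levels below $H^*$.

Thus the epoch of the test is either the epoch of a marked test, or extends the stage sequence of a marked hub by at most five entries. This leaves at most $2q^5X_\Phi$ epochs. By Lemma 6.1, there are at most $1+2q^5B(d+1)X_\Phi\le5q^7X_\Phi$ values. □

### 6.3 There Are Few Marks

We first bound the expectation for one subcube.

**Lemma 6.6** *Fix $\Phi$ and a node $v$. Conditional on the tests above $v$, the expected number of marks in the subtree of $v$ is at most $d$.*

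**Proof.** We may assume that $v$ is not a leaf. Let $H$ be the hub that owns the tests at $v$, and let $\mu_0$ be its margin.

**Case 1: $H$ is not low.** No hub below $H$ is low, so $v$ is the only hub in the subtree that can be marked.

Consider the tests in the subtree whose owners are $i$ levels below $H$, where $0\le i<n$. Put $\nu=\mu_0+2+i$, so that $\nu\ge i$. By Property 6.3, all tests on the way to them have margin at most $2\nu$. By Lemma 5.3(1), each has at most $d^{3+20\nu}$ met children in conditional expectation.

A path from $v$ to such a test makes at most $i+1$ choices of stage and crosses fewer than $(i+1)B$ tests. There are $B$ positions within the last stage. So the expected number of these tests that lie at met nodes is at most
$$B\,q^{i+1}d^{(3+20\nu)(i+1)B}=B\,q^{(4+20\nu)(i+1)}\le B\,q^{20(\nu+1)^2}.$$

If the owner of such a test is high, the owner's margin is at least $\max\{2,\ 0.99\nu-2\}\ge(\nu+1)/3$. By Lemma 5.3(2), the test is then blocked with conditional probability at most $q^{-22(\nu+1)^2}$. Each $i$ therefore contributes at most $Bq^{-2}\le1$ marked tests in expectation, for a total of at most $n$.

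**Case 2: $H$ is low.** A test with a low owner has margin at most $-1$, so it has at most $d^{-2}$ met children in expectation. The expected number of met exits of $H$ below $v$ is thus at most 1. Each further low hub has at most $qd^{-2B}\le1/2$ met exits in expectation. Counting $v$ as well, the subtree contains at most 3 marked hubs in expectation.

Every marked test in the subtree lies below one of these hubs that is not low. By Case 1, the expected number of marks is at most $3+3n\le d$. □

We need a bound for all $3^d$ subcubes at once, including those that are correlated with the targets. What makes this possible is that, by (5), no single test has more than $q^{12}$ children.

**Lemma 6.7** *Let $X=\max_\Phi X_\Phi$. Then $\mathbb E X\le q^{16}$.*

**Proof.** Fix $\Phi$ and write $X_\Phi=\sum_a\chi_a$, where $a$ ranges over hubs and tests, and $\chi_a$ indicates that $a$ is marked. The variable $\chi_a$ depends only on the seeds of the tests on the path to $a$, including $a$ if it is a test. There are at most $nB\le d$ such tests.

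Let $k<d$, take positions $a_1,\dots,a_k$, and let $Z$ be the set of tests on their paths. Then $|Z|\le d^2$. Condition on the seeds in $Z$.

For $a\notin Z$, let $v(a)$ be the last node on the path to $a$ that is the root or a child of a test in $Z$. All tests above $v(a)$ are in $Z$, and no later test on the path is. By independence and Lemma 6.6, the positions with a given $v(a)$ contribute at most $d$ marks in conditional expectation. Hence
$$\mathbb E[X_\Phi\mid\text{seeds in }Z]\le d^2+(1+d^2q^{12})\,d\le3d^3q^{12}.$$

The product $\chi_{a_1}\cdots\chi_{a_k}$ is determined by the seeds in $Z$. Multiplying by it, taking expectations and summing over all $k$-tuples gives $\mathbb EX_\Phi^{k+1}\le3d^3q^{12}\,\mathbb EX_\Phi^k$. Therefore
$$\mathbb EX\le\Big(\sum_\Phi\mathbb EX_\Phi^d\Big)^{1/d}\le3\cdot3d^3q^{12}\le q^{16}.\qquad\square$$

**Theorem 6.8** *With probability at least $9/10$, the function $f$ belongs to $\mathrm{LG}_L$.*

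**Proof.** By Markov's inequality, $X\le10q^{16}$ with probability at least $9/10$. Lemma 6.5 then bounds the modality by $50q^{23}\le L$. Corollary 6.2 gives the LG property. □

## 7 Application: Query Complexity

### 7.1 One Epoch per Query

**Lemma 7.1** *A deterministic algorithm that makes fewer than $N$ queries outputs a local maximum of $f$ with probability at most $1/10$.*

**Proof.** Regard the output as one more query, so that there are at most $N$ queries. Define $f_k$ as in Definition 5.6, but using only tests of epochs at most $k$ and ignoring finality. It depends only on the seeds of those epochs.

Run the algorithm, answering its $k$-th query $x_k$ by $f_k(x_k)$. Then $x_k$ depends only on the seeds of epochs less than $k$. Call $x_k$ *premature* if it holds an exit of epoch at least $k$.

If $x_k$ is not premature, it is not final, and $f(x_k)=f_k(x_k)$ by Lemma 5.7(1). So if no query is premature, this run is the true run on $f$, and by Corollary 6.2 its output is not a local maximum.

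Suppose $x_k$ is premature. On the path to an exit that shows this, take the topmost exit of epoch at least $k$. It is an exit of a hub $H$ that $x_k$ holds, and $H$ is the root or has epoch less than $k$.

Condition on the seeds of epochs less than $k$. This determines $x_k$ and the set $\mathcal H$ of all hubs of this kind that it holds. For the subcube $\{x_k\}$ we have $\rho=1/2$ everywhere, so all margins are at most $-2n$. This has two consequences.

- All hubs are low, so every hub in $\mathcal H$ is marked, and $|\mathcal H|\le X$.
- For each $H\in\mathcal H$ and each stage of $H$ with epoch at least $k$, the vertex $x_k$ holds at most $(d^{3-10n})^B=q^{3-10n}$ exits of that stage in expectation, by Lemma 5.3(1).

Removing the conditioning and using Lemma 6.7, the query $x_k$ is premature with probability at most $q^{16}\cdot q\cdot q^{3-10n}$. Summing over at most $N\le q^n$ queries gives $q^{20-9n}\le1/10$. □

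### 7.2 The Main Bounds

**Proof of Theorem 1.1.** For the upper bound, apply Theorem 4.1 with $m=2d$, and stop the algorithm after three times the bound on its expected cost. A local maximum of an LG-function is global.

For the lower bound, suppose a randomized algorithm makes fewer than $N$ queries and succeeds with probability at least $2/3$ on every function in $\mathrm{LG}_L$. By Theorem 6.8, it succeeds on the random function $f$ with probability at least $3/5$. Fixing its random choices contradicts Lemma 7.1.

Hence $Q(d,L)\ge N$. By (6) and Convention 5.1,
$$\ln N=\Omega(n\ln q)=\Omega\Big(\min\Big\{(d/\ln d)^{1/3}\ln L,\ \sqrt{d\ln L}\Big\}\Big).\qquad\square$$

**Corollary 7.2** *If $d^{1/3}\log^{2/3}d\le\log L\le d$, then $Q(d,L)=2^{\Theta(\sqrt{d\log L})}$.*

**Proof.** In this range the minimum in Theorem 1.1 is $\sqrt{d\log L}$, and $\log(Ld)=O(\log L)$. □

**Corollary 7.3** *For any $L=L(d)$ with $1\le L\le2^d$, we have $Q(d,L)=2^{o(d)}$ if and only if $L=2^{o(d)}$.* □

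## 8 Conclusions

Modality interpolates between the recursively local-global and the local-global functions. Along this scale, subexponential maximization is possible exactly as long as the local maxima of each subcube take subexponentially many values. For $\log L\ge d^{1/3}\log^{2/3}d$, a Kalai-style algorithm is optimal up to the constant in the exponent, even among algorithms that may query arbitrary vertices and see their values.

Two gaps remain. For $d^C\le L<2^{d^{1/3}\log^{2/3}d}$, the exponents of our bounds differ, by a factor of up to $O((d/\log d)^{1/6})$. For $L<d^C$, which includes CU- and RLG-functions, our construction gives no lower bound, because a subcube chosen with knowledge of the targets can stop at many different times. Removing these exceptional local maxima without revealing the targets would yield a lower bound of the form $2^{d^{\Omega(1)}}$ for the RLG-functions of [4].
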